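# A Short Proof of the Convergence Theorem for Sequential Approximation with Optimal Coefficients and Interacting Frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof of the Hilbert space convergence theorem of Romero and Alquézar is given. The theorem concerns approximations that add one vector at a time and optimize all the coefficients. It assumes that each step is as good as any one-term correction, up to tolerances whose upper limit is at most zero. It concludes that the approximations tend to the best approximation of the target in the closed span of the available vectors. The proof takes a limit directly in the hypothesis, and never estimates the progress made at a step. It uses only completeness and the orthogonality criterion for nearest points, which is proved here. The same argument shows that the hypothesis is also necessary.

## 1 Introduction

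A feed-forward network with one hidden layer can be built by adding its hidden units one after another. Each unit supplies a vector $v_\omega$ of a Hilbert space, and the output of the network is a linear combination of these vectors. As in [Romero and Alquézar 2006], the parameter $\omega$ is called a *frequency* and the weights of the combination are called *coefficients*. In their scheme, *Sequential Approximation with Optimal Coefficients and Interacting Frequencies* (*SAOCIF*), old frequencies are retained and all the coefficients are recomputed at each step.

Their main theorem identifies the limit of the approximations $X_N$ of a target $f$. Its hypothesis is that $X_{N+1}$ is, up to an asymptotically negligible tolerance, as close to $f$ as every vector $X_N+\mu v_\omega$.

The earlier proofs of such results that we know relate the progress made at step $N$ to the inner products $\langle f-X_N,v_\omega\rangle$, and then use the fact that the total progress is finite. In this work we show that this part can be dropped. The vectors $X_N$ and $X_{N+1}$ have the same limit $g$, so in the limit the hypothesis says that $g$ is as close to $f$ as every $g+\mu v_\omega$. This is exactly the statement that $f-g$ is orthogonal to every $v_\omega$, and the theorem follows.

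Section 2 reviews earlier proofs and the origin of the ideas used here. Section 3 contains the definition and two classical properties. Section 4 states the theorem and its converse and compares the proofs, and section 5 concludes. All the results are proved in the appendices, without relying on any cited result.

## 2 Earlier Convergence Proofs

Only the first proof below was written for *SAOCIF*. The next three concern the orthogonal greedy algorithm and its variants, and are natural competitors to it. The accounts of [Temlyakov 2000] and [Bertsekas 1999] are given from memory.

### 2.1 The Original Proof

In [Romero and Alquézar 2006] the sequence $\{X_N\}$ is first shown to be Cauchy. The hypothesis is then expanded into inner products and rearranged around the decrement $\|f-X_N\|^2-\|f-X_{N+1}\|^2$. A particular coefficient is substituted, and three error terms are each bounded by $\varepsilon/3$. We keep the Cauchy argument, which is the standard one for nested projections, and remove the estimates that follow it.

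### 2.2 Proof by Contradiction

The simplest earlier proof that we know is the one for the Weak Orthogonal Greedy Algorithm in [Temlyakov 2000]. Adapted to the present hypothesis, it runs as follows. The nested projections converge to some $g$. Suppose that $f-g$ is not orthogonal to some normalized $v_\omega$. Then there is $\delta>0$ with $|\langle f-X_N,v_\omega\rangle|\geqslant\delta$ for all large $N$. Using this inner product as the coefficient at step $N$ shows that every sufficiently late step lowers the squared error by at least $\delta^2/2$. Summing these decrements makes the squared error negative, which is impossible.

### 2.3 Proof by Error Bounds

In [Barron et al. 2008, Theorem 2.3] the residue is compared with an arbitrary combination having summable coefficients. This gives a quadratic recursion for the error, which is solved by induction. Convergence follows by density.

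### 2.4 Proof by Weak Compactness

Greedy algorithms for tensor product approximation are studied in [Le Bris et al. 2009, section 3.1]. The energy gained at a step is shown to tend to zero, a weakly convergent subsequence of residues is extracted, and a limit is taken in the minimality inequality. A separate argument then gives convergence in norm. This use of a limit is the closest precedent for our main step that we know in greedy approximation.

### 2.5 Coordinate Descent

Taking a limit in a descent inequality, in order to show that a limit point is optimal along each coordinate, is a classical device in optimization (see the treatment of block coordinate descent in [Bertsekas 1999]). We do not claim it as new. Our contribution is the observation that, applied to the norm limit of a *SAOCIF*, it replaces all the estimates above.

## 3 Definition of *SAOCIF* and Basic Properties

### 3.1 Definition

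Throughout, $H$ is a complex Hilbert space, with inner product linear in its first argument, and $f\in H$. We are given a family $\{v_\omega\}_{\omega\in\Omega}$ of non-zero vectors of $H$, and $S$ denotes its closed linear span.

**Definition.** Given frequencies $\omega_1,\omega_2,\dots\in\Omega$, put $V_0=\{0\}$ and $V_N=\operatorname{span}\{v_{\omega_1},\dots,v_{\omega_N}\}$. The associated *SAOCIF* is the sequence $\{X_N\}_{N\geqslant0}$ in which $X_N$ is the point of $V_N$ nearest to $f$.

**Remarks.**

1. The original definition also asks that each new frequency be chosen with regard to the earlier ones. We allow any choice, subject only to hypothesis (2) below.
2. The vectors $v_\omega$ need not be normalized, bounded or independent, and $\Omega$ may be uncountable.
3. Everything below holds for real scalars with the same proofs.

### 3.2 Basic Properties

Both of the following properties are classical.

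**Proposition 1.**

**(P1)** Let $V$ be a linear subspace of $H$, $h\in H$ and $x\in V$. Then $x$ is a point of $V$ nearest to $h$ if and only if $h-x\perp V$. In that case
$$\|h-y\|^2=\|h-x\|^2+\|x-y\|^2\qquad\text{for all } y\in V. \tag{1}$$

**(P2)** Every *SAOCIF* converges in norm to a vector $g\in S$.

The proof is given in Appendix A.

## 4 Convergence in Hilbert Spaces

### 4.1 The Theorem

The following is Theorem 1 of [Romero and Alquézar 2006], with its original labels.

**Theorem 1.** Let $\{X_N\}_{N\geqslant0}$ be a *SAOCIF* and let $g$ be its limit (P2). Assume that there are real numbers $\alpha_N$ with $\limsup_{N\to\infty}\alpha_N\leqslant0$ such that
$$\|f-X_{N+1}\|^2\leqslant\|f-(X_N+\mu v_\omega)\|^2+\alpha_N \tag{2}$$
for all $N\geqslant0$, $\mu\in\mathbb C$ and $\omega\in\Omega$. Then:

**(Ta)** The limit has the following properties.

- **(Ta1)** $\langle g-X_N,v_\omega\rangle\to0$ for every $\omega\in\Omega$.
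- **(Ta2)** $\langle f,v_\omega\rangle=\langle g,v_\omega\rangle$ for every $\omega\in\Omega$.
- **(Ta3)** $\langle f-g,g\rangle=0$.
- **(Ta4)** $\|f-g\|=\inf\big\|f-\sum_k\mu_kv_{\psi_k}\big\|$, the infimum being over $\mu_k\in\mathbb C$ and $\psi_k\in\Omega$.

**(Tb)** If some subfamily of $\{v_\omega\}$ spans $H$, then $X_N\to f$.

The proof is given in Appendix B. In (Ta4) the sums may be finite or norm convergent. In (Tb) it suffices that the linear span be dense.

Optimality of the coefficients is used only to produce the limit. Once a limit exists, the hypothesis can be weakened, and it is also necessary.

**Proposition 2.** Let $\{X_N\}_{N\geqslant0}$ be any sequence in $S$ that converges in norm to $g$. The following are equivalent:

- **(a)** Inequality (2) holds for all $N,\mu,\omega$, for some real sequence $\{\alpha_N\}$ with $\limsup\alpha_N\leqslant0$.
- **(b)** For each fixed $\mu$ and $\omega$,
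$$\liminf_{N\to\infty}\big(\|f-X_{N+1}\|^2-\|f-(X_N+\mu v_\omega)\|^2\big)\leqslant0.$$
- **(c)** $g$ is a point of $S$ nearest to $f$.

The proof is given in Appendix C.

### 4.2 Comparison with Other Proofs

Every proof in sections 2.1–2.4 uses the orthogonality of a least squares residue, that is, (P1). Table 1 lists what each proof needs in addition.

| Proof | Existence of the limit | Identification of the limit |
|---|---|---|
| Romero and Alquézar | nested projections | expansion of (2), bound by the decrement, $\varepsilon/3$ argument |
| Temlyakov | nested projections | threshold $\delta$, lower bound on each decrement, summation, contradiction |
| Barron et al. | from the error bound | lower bound on each decrement, quadratic recursion, density |
| Le Bris et al. | weak compactness, then an upgrade to norm convergence | vanishing energy gains, limit in the minimality inequality |
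| This work | nested projections | limit in (2) |

Table 1: Ingredients of the proofs, besides (P1).

The threshold, the step-dependent coefficient, the summation and the contradiction of section 2.2 all disappear, and no new tool replaces them. The only computation with a particular coefficient is the one inside (P1), which all the proofs already need. This is the sense in which the present proof is simpler. An argument this elementary may have been noticed before, but we know of no published proof of the theorem in this form.

The earlier estimates remain useful for other purposes. They give rates of convergence [Barron et al. 2008] and handle weakness parameters that tend to zero [Temlyakov 2000]. Neither is part of Theorem 1.

## 5 Conclusions

The convergence theorem for *SAOCIF* has been proved in full from completeness and one property of nearest points. Applied to the spaces $V_N$, that property shows that a limit exists. Applied to the lines $\mathbb Cv_\omega$, it turns the limit of hypothesis (2) into orthogonality. Applied to $S$, it shows that the limit is the best approximation.

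## Appendix A

**(P1)** If $h-x\perp V$, then (1) is Pythagoras' identity, and it shows that $x$ is nearest to $h$. Conversely, let $x$ be nearest to $h$, let $u\in V$ be a unit vector and put $c=\langle h-x,u\rangle$. Then $x+cu\in V$ and $\|h-(x+cu)\|^2=\|h-x\|^2-|c|^2$, so $c=0$.

**(P2)** If $M\geqslant N$, then $X_N\in V_M$, and (1) gives
$$\|X_M-X_N\|^2=\|f-X_N\|^2-\|f-X_M\|^2 .$$
Thus the non-negative numbers $\|f-X_N\|^2$ are non-increasing, so they converge. By the same identity $\{X_N\}$ is Cauchy. Its limit lies in $S$ because $S$ is closed. $\square$

## Appendix B

**(Ta1)** This follows from $X_N\to g$ and the continuity of the inner product.

**(Ta2)** Fix $\omega$ and $\mu$, and take the upper limit in (2) as $N\to\infty$:
$$\|f-g\|^2\leqslant\|(f-g)-\mu v_\omega\|^2. \tag{3}$$
Since $\mu$ is arbitrary, $0$ is a point of the line $\mathbb Cv_\omega$ nearest to $f-g$. By (P1), $f-g\perp v_\omega$.

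**(Ta3)** By (Ta2), linearity and continuity, $f-g\perp S$. In particular $f-g\perp g$.

**(Ta4)** Since $g\in S$ and $f-g\perp S$, (P1) shows that $g$ is a point of $S$ nearest to $f$. Every sum $\sum_k\mu_kv_{\psi_k}$ lies in $S$, so the infimum is at least $\|f-g\|$. The $X_N$ are such sums and tend to $g$, so equality holds.

**(Tb)** Here $S=H$, so $f-g$ is orthogonal to itself and $g=f$. $\square$

## Appendix C

**(a) ⇒ (b)** The difference in (b) is at most $\alpha_N$.

**(b) ⇒ (c)** That difference converges to $\|f-g\|^2-\|f-g-\mu v_\omega\|^2$, so (3) holds for all $\mu$ and $\omega$. As in Appendix B, $f-g\perp S$. Since $g\in S$, (P1) gives (c).

**(c) ⇒ (a)** Put $\alpha_N=\|f-X_{N+1}\|^2-\|f-g\|^2$, which tends to $0$. Since $X_N+\mu v_\omega\in S$, we have $\|f-g\|^2\leqslant\|f-(X_N+\mu v_\omega)\|^2$. Adding $\alpha_N$ to both sides gives (2). $\square$
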